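# Uncomputability of Privacy-Constrained Remote Source Coding for Three Fair Bits without Eavesdropper Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—An encoder describes a memoryless source $X$ so that a decoder with side information $Y$ can estimate a public attribute $Y_p$, while the description reveals little about a secret attribute $Y_s$. For an eavesdropper without side information, a result of Kittichokechai and Caire gives the rate-distortion-leakage region whenever $Y$ is a degraded version of $Y_s$. We show that degradedness cannot be relaxed to the less noisy order. Under that weaker assumption, no algorithm computes the optimal tradeoff to a requested accuracy from the joint distribution. This holds when $X$ consists of three fair bits, the distortion is Hamming, and the rate is unconstrained; the finite alphabets of $Y,Y_p,Y_s$ may vary. With a fourth bit and no ordering assumption, it is undecidable whether a given distortion is achievable at zero leakage rate. Under logarithmic loss, in contrast, the less noisy case has a single-letter region.

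## I. Introduction

Side information at a decoder can improve privacy, because whatever the decoder can infer need not be published. Kittichokechai and Caire [1] studied this effect when both the attribute to be estimated and the attribute to be protected are hidden from the encoder. Their inner and outer bounds differ in one term of the leakage constraint. The bounds meet if $I(X;Y|Y_s,Z)=0$, where $Z$ is the eavesdropper's side information [1, Corollary 2].

We ask how far this result extends in the simplest case, $Z=\emptyset$. The condition then says that $Y$ is a degraded version of $Y_s$. Many theorems for degraded channels survive under the less noisy order of Körner and Marton [2]. We show that this one survives under logarithmic loss, whereas under Hamming distortion the region becomes uncomputable. Consequently, no single-letter or finite-letter characterization with computable cardinality bounds can close the gap in [1], even on this class and with $|\mathcal X|=8$.

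The model has its origins in Yamamoto [3] and Sankar et al. [4]. Villard and Piantanida [5] solved the case in which the secret is the source itself, and Günlü et al. [6] treated terminals that observe noisy measurements of a protected source. Uncomputability or undecidability is known for channels with memory [7] and for network coding [8]. Recent preprints treat quantum channels [9] and Gaussian networks [10], and the latter also reports a two-user interference channel with noncomputable sum capacity. Our setting is classical and memoryless, with one encoder, one decoder, and a fixed distribution at the encoder's input.

We reduce from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick [11], [12], which builds on [13]. The reduction differentiates mutual information along a path of channels, as in the generalized area theorem [14]. Second derivatives of this kind were studied by Kireeva and Mourrat [15]. Our main tool is a way to design the second derivative by continuing the parameter of a binary symmetric channel (BSC) to complex values. The use of repulsion to stabilize an attractive pair interaction is borrowed from statistical mechanics [16].

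*Notation:* Logarithms are natural, $[x]^+=\max(x,0)$, and a *sign* is a $\{\pm1\}$-valued random variable. Sums over $i\ne j$ run over ordered pairs. For a law $\mu$ on $\mathcal X^n$, the one- and two-letter marginals are $\mu_i$ and $\mu_{ij}$. Other conventions are as in [17].

## II. Remote Source Coding against an Uninformed Eavesdropper

### A. Problem Formulation

Let $(X^n,Y^n,Y_p^n,Y_s^n)$ be i.i.d. on finite alphabets. The encoder sends $W=f^{(n)}(X^n)\in\mathcal W^{(n)}$, and the decoder outputs $\hat Y_p^n=g^{(n)}(W,Y^n)$. The eavesdropper sees only $W$.

**Definition 1.** A tuple $(R,D,L)$ is *achievable* if, for each $\delta>0$ and all large $n$, some code satisfies
$$\tfrac1n\log|\mathcal W^{(n)}|\le R+\delta,\qquad \tfrac1n\sum_i E\,d(Y_{p,i},\hat Y_{p,i})\le D+\delta,\qquad \tfrac1n I(Y_s^n;W)\le L+\delta .$$
The closure of the achievable tuples is $\mathcal R$. For $\beta>0$, put
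$$\Phi(\beta)=\inf\{L+\beta D:(R,D,L)\in\mathcal R\}.\qquad\lozenge$$

We call $Y_s$ *less noisy* than $Y$ if $I(U;Y_s)\ge I(U;Y)$ for every $P_{U,X}$ with $U-X-(Y,Y_s)$.

**Definition 2.** Let $\mathcal X=\{\pm1\}^3$. A *parity* $\chi$ is one of the seven products of a nonempty set of coordinates. For $\theta\in(-1,1)$, a *$(\chi,\theta)$-reading* of $X$ is a sign $O$ with
$$\Pr(O=s|X)=\tfrac12(1+s\theta\chi(X)).$$
A *parity channel* draws a state, independently of $X$, from a finite set of pairs $(\chi,\theta)$ together with an erasure symbol. It outputs the state and, unless the state is an erasure, the corresponding reading. $\lozenge$

### B. Results

Let $\mathcal S$ be the class of sources with rational joint distribution such that $X$ is uniform on $\{\pm1\}^3$, both $Y$ and $Y_s$ are outputs of parity channels, and $Y_s$ is less noisy than $Y$. The sizes of $\mathcal Y,\mathcal Y_p,\mathcal Y_s$ are not bounded in advance.

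**Theorem 1 (Uncomputability).** *Under Hamming distortion, no algorithm takes a source in $\mathcal S$ and positive rationals $\beta,\eta$, and returns a rational within $\eta$ of $\Phi(\beta)$.*

*Proof:* See Appendices B–D. We choose $Y_p$ so that the distortion cancels the first-order part of $I(W;Y_s^n)-I(W;Y^n)$. What remains is a sum of interactions between pairs of source letters. We design the channels so that this sum is smallest when the letters are wired into a circuit that checks a finite group action. ∎

On the achievability side we need only Wyner–Ziv binning, with a leakage analysis of the standard kind (cf. [5]).

**Lemma 1.** *For every finite $V$ with $V-X-(Y,Y_p,Y_s)$, every $g$, and every bounded $d$,*
$$\big(I(X;V|Y),\ E\,d(Y_p,g(V,Y)),\ [I(V;Y_s)-I(V;Y)]^+\big)\in\mathcal R .$$

*Proof:* See Appendix A. ∎

**Remark 1.** If $X-Y_s-Y$, the tuples of Lemma 1 give the whole region, by [1, Corollary 2]. This extends to stochastic degradedness, since $\mathcal R$ depends only on $P_{X,Y,Y_p}$ and $P_{X,Y_s}$.

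Lossy reconstruction is also essential to Theorem 1. If $X^n$ must be recovered losslessly, the minimum leakage is $[I(X;Y_s)-I(X;Y)]^+$ for every source. It is achieved with $V=X$. The converse follows from $I(W;Y_s^n)\ge H(W)-nH(X|Y_s)$ and Fano's inequality. $\lozenge$

A *converse procedure* is an algorithm that, given a source in $\mathcal S$ and a rational $\beta>0$, prints a possibly infinite list of rational lower bounds on $\Phi(\beta)$.

**Corollary 1.** *Under Hamming distortion, every converse procedure has an input on which the supremum of its list is strictly below $\Phi(\beta)$.*

*Proof:* Any code can be repeated, so enumerating all codes gives upper bounds converging to $\Phi(\beta)$. A converse procedure that is always tight could be run alongside this enumeration until the bounds are within $\eta$. This contradicts Theorem 1. ∎

**Remark 2.** Consider a proposed characterization that bounds $R,D,L$ below by computable continuous functions of a joint law with auxiliary variables, subject to Markov constraints. Suppose that its formulas, cardinality bounds and number of letters are computable from the source. Its minimum of $L+\beta D$ can then be approached from below by grid search. By Corollary 1 it cannot be exact on $\mathcal S$. $\lozenge$

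**Corollary 2 (Zero leakage).** *Consider rational sources with $X$ uniform on $\{\pm1\}^4$, Hamming distortion, and no ordering assumption. Given such a source and a rational $D$, it is undecidable whether $(R,D,0)\in\mathcal R$ for some $R$.*

*Proof:* Take a source in $\mathcal S$ and give the encoder an independent fair bit $B$. Give the decoder $B'$, which equals $B$ with rational probability $r$ and is erased otherwise. We claim that $(D,0)$ is achievable for the new source if and only if $(D,r\log2)$ is achievable for the old one.

Given a code $W$ for the old source, apply Lemma 1 to $n$-blocks of the new source with $V=(W,B^n)$. Here
$$I(V;Y_s^n)-I(V;Y^n,B'^n)\le I(W;Y_s^n)-nr\log2 .$$
Given a code $W$ for the new source, apply Lemma 1 to $n$-blocks of the old source with $V=(W,B'^n)$. Here $I(V;Y_s^n)\le I(W;Y_s^n)+nr\log 2$. This proves the claim.

For the old source the leakage rate never exceeds $I(X;Y_s)\le\log2$. Deciding the question on a fine grid of $(D,r)\in[0,1]^2$ would therefore approximate $\Phi(\beta)$. ∎

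## III. Logarithmic Loss Distortion

The less noisy order compares conditional entropies, but it need not compare error probabilities. This accounts for the contrast between Theorem 1 and the next result.

**Theorem 2.** *For any finite source with $Y_s$ less noisy than $Y$, the region $\mathcal R$ under symbol-by-symbol logarithmic loss consists of the tuples satisfying*
$$R\ge I(X;V|Y),\qquad D\ge H(Y_p|V,Y),\qquad L\ge I(V;Y_s)-I(V;Y)$$
*for some $P_{V|X}$ with $|\mathcal V|\le|\mathcal X|+2$.*

*Proof:* For achievability, use Lemma 1 with $g(v,y)=P_{Y_p|v,y}$, perturbed slightly to keep the loss bounded.

For the converse, put $V_i=(W,Y_s^{i-1},Y_{i+1}^n)$. Telescoping gives
$$I(W;Y_s^n)\ge I(W;Y_s^n)-I(W;Y^n)=\sum_i\big[I(V_i;Y_{s,i})-I(V_i;Y_i)\big],$$
$$H(W)\ge I(W;X^n)-I(W;Y^n)=\sum_i I(W,X^{i-1},Y_{i+1}^n;X_i|Y_i)\ge\sum_i I(V_i;X_i|Y_i).$$
The expected loss at position $i$ is at least $H(Y_{p,i}|W,Y^n)$ [18]. Replace $Y_j$ by $Y_{s,j}$ in the conditioning, one $j<i$ at a time. By the less noisy property no replacement increases the entropy, so the loss is at least $H(Y_{p,i}|V_i,Y_i)$. Time sharing and the support lemma [17] finish the proof. ∎

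## Appendix A: Proof of Lemma 1

Draw a $V$-codebook of rate $I(X;V)+\delta$. Give each codeword two independent uniform labels, of rates $I(X;V|Y)+2\delta$ and $[I(V;Y)-I(V;Y_s)]^++\delta$. The encoder selects the index $B$ of a codeword jointly typical with $X^n$ and sends its first label $W$.

The Wyner–Ziv analysis [17] gives a codebook for which the following hold with probability tending to one. The selected codeword is jointly typical with all source sequences. The index $B$ is decodable from $(W,Y^n)$, and also from $Y_s^n$ and both labels. The distortion claim follows.

Typicality and Fano's inequality give, with $\delta'\to0$ as $\delta\to0$,
$$H(B|Y_s^n)\ge nH(X|Y_s)-H(X^n|B,Y_s^n)\ge n\big(I(X;V|Y_s)-\delta'\big),$$
$$H(B|W,Y_s^n)\le n\big([I(V;Y)-I(V;Y_s)]^++\delta'\big).$$
Substitute these into $I(W;Y_s^n)=H(W)-H(B|Y_s^n)+H(B|W,Y_s^n)$, and use $I(X;V|Y)-I(X;V|Y_s)=I(V;Y_s)-I(V;Y)$. ∎

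## Appendix B: Proof of Theorem 1

### 1) Tests and energies

A *test* consists of a finite set $\Gamma$, a finite subset $K$ of the free group on $\Gamma$, and a rational payoff $a:2^K\to[0,1]$. For a right action of the free group on a nonempty finite set $\Omega$, let $\Pi_y=\{w\in K:yw=y\}$. Define
$$\mathrm{val}=\sup_{\text{finite actions}}\ \frac1{|\Omega|}\sum_{y\in\Omega}a(\Pi_y).$$
The sofic value of a rational subgroup test [11, Definition 1.4] has this form, by averaging over its challenges. We use the following result.

**Theorem 3 ([11], [12]).** *No algorithm takes a test and a rational $\eta>0$ and returns a rational within $\eta$ of $\mathrm{val}$.*

Pass signs $u,v$ through independent BSCs with crossover probabilities $(1-\theta)/2$ and $(1-\theta')/2$. Let $J(\theta,\theta';u,v)$ be the mutual information between the outputs. If $Eu=m$, the first output has entropy $\log2-h(\theta,m)$, where
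$$h(\theta,m)=\tfrac12\sum_{s=\pm1}(1+s\theta m)\log(1+s\theta m).$$
A *mixture* is a finitely supported signed measure on $(-1,1)$ with rational points and weights. We write $J_{\sigma,\sigma'}(u,v)$ and $h_\sigma(m)$ for the integrals of $J$ and $h$ against mixtures. Negating $u$ or $v$ leaves $J$ unchanged.

For a law $q$ on $\mathcal X$, write $\hat q(\chi)=E_q\chi$. Given mixtures $(\sigma_\chi)$, a function $F(q)$, and $X^n\sim\mu$, define
$$Q(\mu_{ij})=\sum_{\chi,\chi'}J_{\sigma_\chi,\sigma_{\chi'}}(\chi(X_i),\chi'(X_j)),\qquad S(\mu_{ij})=\sum_{\chi,\chi'}\mathrm{Cov}(\chi(X_i),\chi'(X_j))^2,$$
$$\mathcal E(\mu)=\sum_{i\ne j}Q(\mu_{ij})+\sum_iF(\mu_i).$$
A *dependency graph* for $\mu$ is a graph on the letters such that disjoint sets with no edge between them are independent.

**Lemma 2.** *From a test and rationals $0\le\vartheta<\vartheta'$ one can compute mixtures $(\sigma_\chi)$, a rational polynomial $F$ in the numbers $\hat q(\chi)^2$, and positive rationals $\alpha,e_0,\Delta$, such that:*

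*(a) $h_{\sigma_\chi}''\ge\alpha$ on $[-1,1]$ for every $\chi$.*

*(b) If $\mathrm{val}\le\vartheta$, then $\mathcal E(\mu)\ge\alpha\sum_{i\ne j}S(\mu_{ij})$ for all $n$ and all $\mu$ on $\mathcal X^n$.*

*(c) If $\mathrm{val}>\vartheta'$, then $\mathcal E(\mu)\le-e_0n$ for some $n\ge1$ and some $\mu$ with a dependency graph of degree at most $\Delta$.*

The lemma is proved in Appendix D. We now turn its output into a source. Throughout this appendix, $C$ and all implied constants are computable from that output and do not depend on $n$, $W$ or $\epsilon$.

### 2) The channels

Regard $(\sigma_\chi)$ as one signed measure $\sigma$ on pairs $(\chi,\theta)$. Scaling $\sigma$ by a rational $r>0$ and $F$ by $r^2$ changes only $\alpha$ and $e_0$. Mass at $\theta=0$ contributes nothing to $h$ or $J$. We may therefore write $\sigma=\sigma^+-\sigma^-$ with probability measures $\sigma^\pm$.

Fix a small rational $\epsilon\in(0,1/2)$. For $t\in[0,1]$, let $\tilde Y$ be the output of the parity channel that erases with probability $1-\epsilon$ and otherwise draws its state from $t\sigma^++(1-t)\sigma^-$. Let $Y$ and $Y_s$ be conditionally independent outputs of the channels with $t=0$ and $t=1$, respectively.

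Put $h(q)=\sum_\chi h_{\sigma_\chi}(\hat q(\chi))$. By (a), $h$ is strongly convex. It is also nonnegative, since each $h_{\sigma_\chi}$ is even and vanishes at zero. For any $P_{U,X}$,
$$I(U;Y_s)-I(U;Y)=\epsilon\big(E\,h(P_{X|U})-h(P_X)\big)\ge0 .$$
Thus $Y_s$ is less noisy than $Y$; this is the criterion of [19].

Let $W$ be any finite, possibly randomized, function of $X^n$. Let $q_i^t$ be the posterior law of $X_i$ given $W$ and all $\tilde Y_k$ with $k\neq i$. Let $q_{ij}^t$ be that of $(X_i,X_j)$ given $W$ and all $\tilde Y_k$ with $k\ne i,j$.

The function $G(t)=I(W;\tilde Y^n)$ is affine in the state distribution of each letter. A $(\chi,\theta)$-reading of $X_i$ adds $E\,h(\theta,\hat q_i^t(\chi))$ to the mutual information. A reading of $X_j$ raises this increment by the conditional mutual information between the two readings. Hence
$$G'(t)=\epsilon\sum_iE\,h(q_i^t),\qquad G''(t)=\epsilon^2\sum_{i\ne j}E\,Q(q_{ij}^t).\tag{1}$$
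In particular, $G(1)\ge G(0)$.

Define
$$\varphi(q)=-\epsilon h(q)+\frac{\epsilon^2}{2(1-\epsilon)}F(q),$$
which is concave for small $\epsilon$. Put $f(t)=\sum_iE\,F(q_i^t)$. By (1) and Taylor's formula,
$$\begin{aligned}\Psi(W)&:=I(W;Y_s^n)-I(W;Y^n)+\sum_iE\,\varphi(q_i^0)\\&=\int_0^1(1-t)\Big[G''(t)+\frac{\epsilon^2f(0)}{1-\epsilon}\Big]dt .\end{aligned}\tag{2}$$

### 3) The case $\mathrm{val}\le\vartheta$

Let $s(t)=\sum_{i\ne j}E\,S(q_{ij}^t)$. Apply (b) to the posterior law of the erased letters given $(W,\tilde Y^n)$, and take expectations. The erasures at $i,j$ are independent of $q_{ij}^t$, and the erasure at $i$ is independent of $q_i^t$. After division by $(1-\epsilon)^2$ we obtain
$$\epsilon^{-2}G''(t)+\frac{f(t)}{1-\epsilon}\ge\alpha s(t).\tag{3}$$

Under any pair law, a $(\chi',\theta')$-reading of $X_j$ changes the posterior mean of $\chi(X_i)$ by a centered variable of variance at most
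$$\mathrm{Cov}(\chi(X_i),\chi'(X_j))^2/(1-\theta'^2).$$
Since $F$ has bounded Hessian, differentiating as in (1) gives $|f'(t)|\le C\epsilon s(t)$. Therefore
$$\int_0^1(1-t)\big(f(t)-f(0)\big)dt=\int_0^1\frac{(1-t)^2}2f'(t)\,dt\le C\epsilon\int_0^1(1-t)s(t)\,dt .$$
If $2C\epsilon\le\alpha$, then (2) and (3) yield
$$\Psi(W)\ge0\qquad\text{for all $n$ and $W$.}\tag{4}$$

### 4) The case $\mathrm{val}>\vartheta'$

Take $\mu$ from (c), and let $W$ be the coordinatewise product of $X^n$ with an independent sample of $\mu$. Given $W$, the law of $X^n$ is $\mu$ up to sign changes, which affect neither $Q$ nor $F$.

The posterior of a letter, or of an adjacent pair, is unchanged by the other observations unless one of its neighbors is unerased. That event has probability at most $2\Delta\epsilon$.

A nonadjacent pair remains independent, so that $Q=0$, unless it is joined by a path whose interior is unerased. For $\epsilon\le1/(2\Delta)$, the expected number of such paths from a given letter is at most $\sum_{k\ge2}\Delta^k\epsilon^{k-1}\le2\Delta^2\epsilon$.

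Since $Q$ and $F$ are bounded, (1) and (2) give, for small $\epsilon$,
$$\Psi(W)=\frac{\epsilon^2}2\big(\mathcal E(\mu)+O(\epsilon n)\big)\le-4\eta_0n,\qquad \eta_0:=\epsilon^2e_0/16.\tag{5}$$
Fix $\epsilon$ to meet all the above requirements. This can be done without knowing which case holds.

### 5) The public attribute

The function $\varphi$ is smooth and concave. From its tangent planes on a fine grid, compute $\ell_1,\dots,\ell_{k_0}:\mathcal X\to\mathbb Q$ with
$$\big|\min_kE_q\ell_k-\varphi(q)\big|\le\eta_0\qquad\text{for all }q.$$
Let $\bar\ell$ be their average. If $Y$ is not erased, let $Y_p$ be uniform on $\{1,\dots,k_0\}$. Otherwise let
$$\Pr(Y_p=k\,|\,X=x,\ Y\text{ erased})=\frac1{k_0}+\frac{\bar\ell(x)-\ell_k(x)}{\beta(1-\epsilon)},$$
where the rational $\beta$ is large enough to make these numbers nonnegative. The resulting source lies in $\mathcal S$.

Put $C_0=\beta(1-1/k_0)-E\bar\ell(X)$. The least Hamming distortion $D(W)$ attainable from $(W,Y^n)$ satisfies
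$$\beta D(W)=C_0+\frac1n\sum_iE\min_kE_{q_i^0}\ell_k .$$

If $\mathrm{val}\le\vartheta$, then (4) and $I(W;Y^n)\ge0$ give $\Phi(\beta)\ge C_0-\eta_0$.

If $\mathrm{val}>\vartheta'$, apply Lemma 1 to $n$-blocks, with $V$ equal to the variable $W$ of (5). Since $G(1)\ge G(0)$, we get $\Phi(\beta)\le C_0-3\eta_0$.

An approximation of $\Phi(\beta)$ within $\eta_0/2$ thus separates the two cases. Letting $(\vartheta,\vartheta')$ run over consecutive points of a fine grid would approximate $\mathrm{val}$, contrary to Theorem 3. ∎

## Appendix C: Mixtures That Detect Copies

For signs $u,v$, write $\kappa=\mathrm{Cov}(u,v)$. Let $U_\gamma(b)$ be the set of laws of $(u,v)$ with
$$|Euv|\ge1-\gamma,\qquad \big||Eu|-b\big|\le\gamma,\qquad \big||Ev|-b\big|\le\gamma .$$
The next lemma gives a mixture that is almost invisible on one letter, but responds to two copies of a sign with a prescribed bias.

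**Lemma 3.** *Given rationals $b\in(0,0.998]$ and $\gamma,\eta>0$, and finitely many mixtures $\sigma'$, one can compute a mixture $\sigma$ and a rational $\gamma'>0$ such that, for all laws of $(u,v)$:*

*(i) $|h_\sigma''|\le\eta$ on $[-1,1]$;*

*(ii) $|J_{\sigma,\sigma'}|\le\eta\kappa^2$ for each given $\sigma'$;*

*(iii) $-\eta\kappa^2\le J_{\sigma,\sigma}\le\eta\kappa^2+\mathbf 1_{U_\gamma(b)}+32\cdot\mathbf 1_{U_\gamma(0)}$;*

*(iv) $J_{\sigma,\sigma}\ge1-\eta$ on $U_{\gamma'}(b)\cup U_{\gamma'}(0)$.*

*Proof:* *Analytic continuation.* Let $E_x$ denote expectation under $xP_{uv}+(1-x)P_uP_v$. For fixed marginals, $J$ and its first derivative in $\kappa$ vanish at $\kappa=0$. Taylor's formula gives
$$J=\frac{\kappa^2\theta^2\theta'^2}4\sum_{s,s'=\pm1}\int_0^1\frac{(1-x)\,dx}{E_x[(1+s\theta u)(1+s'\theta'v)]}.\tag{6}$$
At $\theta=\theta'=1/2$, the four denominators are at least $1/4$ and have average one. We record for later use that
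$$\kappa^2/32\le J(\tfrac12,\tfrac12;u,v)\le\kappa^2/8.\tag{7}$$

Substitute $\theta=\tanh z$ and $\theta'=\tanh z'$. The denominators in (6) become $M_x(sz,s'z')/(\cosh z\cosh z')$, where $M_x(z,z')=E_xe^{zu+z'v}$. If $|\mathrm{Im}\,z|+|\mathrm{Im}\,z'|<\pi/2$, then
$$\mathrm{Re}\,M_x(z,z')\ge\cos\big(|\mathrm{Im}\,z|+|\mathrm{Im}\,z'|\big)\,E_xe^{u\,\mathrm{Re}\,z+v\,\mathrm{Re}\,z'}>0.\tag{8}$$
Thus $J/\kappa^2$, as defined by (6), is analytic on this domain and locally bounded uniformly in the law. Likewise,
$$\partial_m^2h=\frac{\sinh^2z}{Ee^{zu}\,Ee^{-zu}}$$
is analytic for $|\mathrm{Im}\,z|<\pi/2$ and locally bounded uniformly in $m=Eu$.

For $A=E[(1+\theta u)(1+\theta'v)]$ one has $A_\theta A_{\theta'}=A\,Euv-\kappa$. Hence
$$\partial_\theta\partial_{\theta'}(A\log A)=(2+\log A)Euv-\kappa/A .$$
Writing $M=M_1$ and summing over the four outputs gives
$$\partial_z\partial_{z'}J=\frac1{4\cosh^2z\cosh^2z'}\sum_{s,s'}ss'\Big[(Euv)\log M(sz,s'z')-\frac{\kappa\cosh z\cosh z'}{M(sz,s'z')}\Big].\tag{9}$$
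By (8), this identity holds on the whole domain with the principal logarithm.

*A complex functional.* Define $z_0>0$ by $\tanh2z_0=b$, and put $\omega=\cosh2z_0=(1-b^2)^{-1/2}<16$. For small $\tau>0$, let $\zeta=z_0+\mathrm i(\pi/4-\tau)$ and
$$\ell f=\sqrt{8\omega\sin2\tau}\ \frac{\mathrm i}2\Big[\cosh\zeta\ f'(\zeta)-\cosh\bar\zeta\ f'(\bar\zeta)\Big].$$
With $\ell$ in place of $\sigma$, the left sides of (i) and (ii) are $O(\sqrt\tau)$ and $O(\sqrt\tau)\kappa^2$. Indeed, $\zeta$ stays in a compact part of the relevant domain when the other argument is real.

Put $T=\sin(2\tau)\,\mathrm{Re}(1/M)$. By (9), uniformly in the law,
$$(\ell\otimes\ell)J=\omega\kappa\sum_{s,s'}ss'\big[T(s\zeta,s'\zeta)-T(s\zeta,s'\bar\zeta)\big]+O\big(\tau\log\tfrac1\tau\big).\tag{10}$$
By (8), each $T$ in this sum lies between $0$ and $1/Ee^{z_0(su+s'v)}$.

We locate the zeros of the denominators at $\tau=0$.

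- The real part of $M_x(s\zeta,s'\zeta)$ vanishes only if $su=s'v$ almost surely under $E_x$. The value is then $\mathrm i\omega(b+sEu)$, so a zero requires $sEu=-b$.
- The real part of $M_x(s\zeta,s'\bar\zeta)$ vanishes only if $su=-s'v$ almost surely under $E_x$. The value is then $\mathrm i\,sEu$, so a zero requires $Eu=0$.

At a zero, $u$ is nonconstant, which forces $x=1$. Zeros therefore occur only at the six laws in $U_0(b)\cup U_0(0)$. Outside any fixed neighborhood of these laws, (6) and compactness give $(\ell\otimes\ell)J=O(\tau)\kappa^2$.

By sign invariance it remains to examine the laws with $u=v$. Near the law with $sEu=-b$, all terms of the sum in (10) are $O(\tau)$ except $\omega\kappa T(s\zeta,s\zeta)$. This term is nonnegative and at most $\omega\kappa/Ee^{z_0s(u+v)}$, a continuous bound that does not depend on $\tau$. At the law itself, $\kappa=\omega^{-2}$ and $M(s\zeta,s\zeta)=\sin(2\tau)/\omega$, so the term and its bound both equal one.

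Near the law with $Eu=0$, only the two terms $\omega\kappa T(s\zeta,-s\bar\zeta)$ survive. They are nonnegative. At the law itself their sum and its bound both equal $2\omega\in[2,32)$.

Choose the neighborhoods small enough to lie in $U_\gamma(b)$ and $U_\gamma(0)$, to keep $|\kappa|$ away from zero, and to keep these bounds close to their central values. Then choose $\tau$ small. The functional $\ell$ now satisfies (i)–(iii) with $\eta/2$ in place of $\eta$, and $(\ell\otimes\ell)J\ge1-\eta/2$ at the six laws.

*Return to real channels.* Choose $r$ with $|\tanh\zeta|<r<1$. Regard $\ell$ as a functional on analytic functions of $\theta$ in the unit disc, normed by the supremum on $|\theta|\le r$. By Cauchy's estimates, $\ell$ is a norm-convergent real linear combination of the Taylor coefficients at zero. Each coefficient is a norm limit of finite differences at real rational points. Hence $\ell$ is a norm limit of mixtures.

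The uniform bounds on $J/\kappa^2$ and $\partial_m^2h$ show that a sufficiently close mixture satisfies (i)–(iii), with $J_{\sigma,\sigma}>1-\eta$ at the six laws. Continuity supplies $\gamma'$.

All constants used are explicit, or are bounds on computable continuous functions over explicit compact sets. The choices are therefore effective. ∎

## Appendix D: Proof of Lemma 2

### 1) A circuit

Enlarging $K$, assume $\emptyset\ne\Gamma\subseteq K$. Expand each word $w\in K$ into a sequence $(s_1,\dots,s_l)$ over $\Gamma\cup\{*\}$, replacing $s$ by $(s,*)$ and $s^{-1}$ by $(*,s)$.

Form a circuit with sources $\mathsf A,\mathsf B,\mathsf C$ and product gates
$$\mathsf E_s=\mathsf B\cdot\mathsf C\quad(s\in\Gamma\cup\{*\}),\qquad \mathsf R=\mathsf A\cdot\mathsf B,$$
$$\mathsf R_{w,k}=\mathsf R_{w,k-1}\cdot\mathsf E_{s_k}\quad(1\le k\le l),\qquad \mathsf T_w=\mathsf R_{w,l}\cdot\mathsf R,$$
where $\mathsf R_{w,0}=\mathsf R$. Insert trees of two-output copy gates so that every output, except those of the $\mathsf T_w$, feeds exactly one input. Let $N$ be the number of nodes. All ports other than the outputs of the $\mathsf T_w$ are called *live*.

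The node $\mathsf A$ and each of its descendants have one *version* for each $\Pi\subseteq K$. Other nodes have a single version. A *type* is a version of a node. Its *reward* is $a(\Pi)$ for version $\Pi$ of $\mathsf A$, is $-\vartheta$ for $\mathsf B$, and is zero otherwise.

Give each output of each type its own *color*. An input takes the color of the output feeding it, in the same version $\Pi$ where applicable. The *weight* of a color is one for sources and their copies, zero for the output of $\mathsf T_w$ in a version $\Pi\ni w$, and two otherwise.

We represent ports by parities of a letter $x\in\{\pm1\}^3$:

| Node | Inputs | Outputs |
|---|---|---|
| Source | none | $x_3$ |
| Copy gate | $x_1$ | $x_1x_3,\ x_2x_3$ |
| Product gate | $x_1,\ x_2$ | $x_1x_2x_3$ |

The three ports of a gate form a basis of the parities. Each live color $c$ has an output parity $\chi_c$, which contains $x_3$, and an input parity $\chi'_c$, which does not.

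### 2) Reference laws

Set
$$p=10^{-3},\quad\Lambda=3^{N+1},\quad\lambda=2\Lambda/p^2,\quad\Delta=15N,\quad e_0=\frac{\vartheta'-\vartheta}{2N}.$$
Choose rationals $\delta,\lambda_1\in(0,1)$ with
$$\delta\le2^{-N-5}p,\qquad18\Delta\lambda^2\delta^2\le e_0/4,\qquad7\Delta(2\lambda+1)\lambda_1\le e_0/4,\tag{11}$$
and put $\alpha=\lambda_1^2/64$. For each color let $\nu_c=1-1/P_c$, where the $P_c$ are distinct primes exceeding $1/\delta$. The numbers $\nu_c$ and $1-2p$ are multiplicatively independent, as one sees from the largest prime in a supposed relation.

For a type $\mathsf t$, attach to each port a set of symbols whose size is the port's weight. At a copy gate the three sets are equal. At a product gate the output set is the symmetric difference of the input sets. This determines the sets up to renaming.

Give each symbol an independent sign of mean $1-2p$. A port of color $c$ carries the product of the signs in its set, times a fresh *noise* sign of mean $\nu_c$. At a source put $x_1=x_2=1$. This defines a law $q_{\mathsf t}$ on $\mathcal X$.

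A live port of color $c$ has mean
$$b_c=(1-2p)^{\text{weight}(c)}\nu_c\le0.998 .$$
Every parity at a gate is a product of ports, and its ports have distinct colors. Multiplicative independence therefore gives
$$\hat q_{\mathsf t}(\chi_c)=b_c\iff\mathsf t\text{ emits }c,\qquad\hat q_{\mathsf t}(\chi'_c)=b_c\iff\mathsf t\text{ receives }c.\tag{12}$$
The same equivalences hold at sources, by inspection.

Choose a positive rational $\gamma_0$ smaller than $\delta$, than every $1-\nu_c$, and than a quarter of every gap between distinct elements of $\{0\}\cup\{\hat q_{\mathsf t}(\chi)\}_{\mathsf t,\chi}$. Say that a law $q$ *has type* $\mathsf t$ if
$$\big||\hat q(\chi)|-\hat q_{\mathsf t}(\chi)\big|\le\gamma_0\qquad\text{for all }\chi.$$
By (12), a law has at most one type.

### 3) Definition of the energy and proof of (a)

Let $\sigma^0$ be the unit mass at $1/2$. Start with $\sigma_\chi=\lambda_1\sigma^0$ for all $\chi$, and add $\lambda\sigma^0$ to $\sigma_{x_3}$. For each live color $c$, add
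$$\Lambda(16\sigma_c^1+\sigma_c^3)\ \text{ to }\sigma_{\chi_c},\qquad\Lambda(16\sigma_c^2-\sigma_c^3)\ \text{ to }\sigma_{\chi'_c},$$
with mixtures $\sigma_c^k$ chosen as follows.

Let $C_1$ be the square of the sum of the absolute values of all coefficients just used. Choose a rational $\eta\in(0,1/2]$ with
$$C_1\eta\le\alpha,\qquad(49\Delta C_1+3\Lambda^2)\eta\le e_0/4.\tag{13}$$
Obtain the $\sigma_c^k$ one after another from Lemma 3, with $b=b_c$ and $\gamma\le\gamma_0$. Each time, require (ii) against $\sigma^0$ and all mixtures chosen earlier. For $\sigma_c^3$, use a radius $\gamma=\gamma_c$ that is at most half of each radius $\gamma'$ returned for $\sigma_c^1$ and $\sigma_c^2$.

Since $h_{\sigma^0}''\ge1/4$, we have $h_{\sigma_\chi}''\ge\lambda_1/4-C_1\eta\ge\alpha$. This proves (a).

Let $N_0$ be the number of live colors, and define
$$F_0(q)=\begin{cases}\Lambda^2\cdot\#\{\text{live ports of }\mathsf t\}-\text{reward}(\mathsf t),&q\text{ has type }\mathsf t,\\128\Lambda^2N_0,&q\text{ has no type.}\end{cases}$$
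This is a bounded function of the squares $\hat q(\chi)^2$, and it is constant near each $q_{\mathsf t}$. Bernstein approximation of a continuous majorant yields a computable rational polynomial $F\ge F_0$ in these squares, with $F(q_{\mathsf t})\le F_0(q_{\mathsf t})+e_0/4$ for all $\mathsf t$.

Expand $Q$ bilinearly, and let $Q_0$ collect the terms that use $\sigma^0$ twice. With $\kappa_{ij}=\mathrm{Cov}(X_{i,3},X_{j,3})$, (7) gives
$$\frac{\lambda^2\kappa_{ij}^2}{32}+2\alpha S(\mu_{ij})\le Q_0(\mu_{ij})\le\frac{\lambda^2\kappa_{ij}^2+(2\lambda+1)\lambda_1S(\mu_{ij})}8.\tag{14}$$
For a live color $c$, write $u_i=\chi_c(X_i)$, $v_i=\chi'_c(X_i)$ and $J_k=J_{\sigma_c^k,\sigma_c^k}$. The terms that use one of its mixtures twice sum to $\Lambda^2\mathcal E_c$, where
$$\mathcal E_c=\sum_{i\ne j}\big[256J_1(u_i,u_j)+256J_2(v_i,v_j)+J_3(u_i,u_j)+J_3(v_i,v_j)-2J_3(u_i,v_j)\big].\tag{15}$$
All remaining terms are covered by Lemma 3(ii). Together with all the errors $\eta\kappa^2$ incurred by applying Lemma 3(iii) to (15), they total at most
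$$C_1\eta\sum_{i\ne j}S(\mu_{ij})\tag{16}$$
in absolute value.

### 4) Proof of (c)

Take an action on $\Omega$ with average payoff above $\vartheta'$. Use one letter for each pair of a node and a point $y\in\Omega$, so that $n=N|\Omega|$.

The source letters at $y$ carry the symbols $A_y,B_y,C_y$. The gate $\mathsf E_s$ at $y$ outputs $\{B_y,C_{ys}\}$, where $*$ acts trivially. The gate $\mathsf R$ at $y$ outputs $\{A_y,B_y\}$. Along the chain for $w$, wire in at each step the $\mathsf E_{s_k}$-pair that contains the current $B$- or $C$-symbol. Each such pair is used exactly once at that step, because every prefix of the expanded word acts bijectively.

The chain ends with $\{A_y,B_{yw}\}$, which $\mathsf T_w$ combines with $\{A_y,B_y\}$. Use version $\Pi_y$ for $\mathsf A$ and its descendants at $y$. Assign independent signs as in Step 2, with the two ends of each wire sharing their noise. This defines $\mu$, and every marginal is the reference law of its type.

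Each letter involves at most three symbols and three noise signs. Each symbol occurs in at most $4N$ letters, and each noise sign in at most two. Joining letters that share a symbol or a noise sign gives a dependency graph of degree at most $\Delta$. In particular, $\sum_{i\ne j}S(\mu_{ij})\le49\Delta n$.

Distinct source letters are independent. At a gate, $x_3$ is a product of at most three noise signs. Hence $|\kappa_{ij}|\le12\delta$ for all $i\ne j$, and (11) and (14) give $\sum_{i\neq j}Q_0\le e_0n/2$.

Suppose a pair in (15) lies in $U_{\gamma_0}(b_c)\cup U_{\gamma_0}(0)$. By (12), both members are ports of color $c$. Ports on different wires have independent noises, so the mean of their product is at most $\nu_c<1-\gamma_0$. The pair must therefore consist of the two ends of one wire.

By Lemma 3(iv), each wire contributes at most $-2\Lambda^2(1-\eta)$. This cancels the cost $2\Lambda^2$ of its two ports in $F_0$, up to $2\Lambda^2\eta$. There are at most $3n/2$ wires, so by (13) these losses and (16) total at most $e_0n/4$.

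Replacing $F_0$ by $F$ costs at most $e_0n/4$. The total reward is at least $|\Omega|(\vartheta'-\vartheta)=2e_0n$. Altogether, $\mathcal E(\mu)\le-e_0n$.

### 5) Proof of (b): recovering the wires

Let $\mu$ be arbitrary, and give each letter the type of its marginal, if there is one. For a sign $u$, put $\|u\|=(1-|Eu|)/2$, the probability of its less likely value. Then $\|uv\|\le\|u\|+\|v\|$.

Fix a live color $c$. Form a bipartite graph with an edge $(i,j)$, $i\ne j$, whenever the law of $(u_i,v_j)$ lies in $U_{\gamma_c}(b_c)\cup U_{\gamma_c}(0)$. Call two distinct vertices on the same side *twins* if they have a common neighbor. Let $n_c$ be the number of ordered pairs of twins.

The joint law of twins lies in $U_{2\gamma_c}(b_c)\cup U_{2\gamma_c}(0)$. By Lemma 3(iv), each ordered pair of twins contributes at least $128$ to (15) through $J_1$ or $J_2$.

At most $2n_c$ edges share an endpoint with another edge. To see this, charge each such edge to an endpoint of smallest degree. A charged vertex of degree $k$ has a neighbor of degree at least $\max(k,2)$, and hence at least $k/2$ twins. It is charged at most $k$ times.

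Up to the errors (16), each edge contributes at least $-64$ to (15). The twins therefore pay for all non-isolated edges. The isolated edges that touch an untyped letter contribute at least $-128$ per untyped letter, and $F_0$ pays for these.

Call the remaining isolated edges *wires*. By (12) and the choice of $\gamma_0$, a wire joins an output of color $c$ to an input of color $c$, and its law is outside $U_{\gamma_c}(0)$. It thus contributes at least $-2\Lambda^2$ to the energy, up to (16), and its two ports pay for this. Each port has at most one wire.

Call a typed letter $i$ *defective* if it has an unwired live port, or if it is a source with $|\kappa_{ij}|>4p^2$ for some other source $j$. An unwired live port leaves an unspent $\Lambda^2$ in $F_0$. A source of the second kind contributes at least $\Lambda^2$ through (14). Using (13) and (16), we conclude that
$$\mathcal E(\mu)\ge\alpha\sum_{i\ne j}S(\mu_{ij})+\Lambda^2\cdot\#\{\text{defective letters}\}-\text{total reward}.\tag{17}$$

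### 6) Proof of (b): recovering the action

Let $\mathcal M_s$ consist of the pairs of a $\mathsf B$-letter and a $\mathsf C$-letter that are wired, through copy gates, to a common $\mathsf E_s$-letter. The route in the circuit is unique and each port has at most one wire, so $\mathcal M_s$ is a matching. In the same way, the $\mathsf R$-letters of all versions define a matching $\mathcal M_0$ between $\mathsf A$-letters and $\mathsf B$-letters.

Let $\Omega$ be the set of $\mathsf B$-letters. For $s\in\Gamma$, following $\mathcal M_s$ and then $\mathcal M_*$ is a partial injection on $\Omega$. Extend it arbitrarily to a permutation. This defines an action of the free group.

Call an $\mathsf A$-letter $x$ *clean* if no defective letter is within $2N$ wires of it. We claim that a clean $x$ has an $\mathcal M_0$-partner $y$, and that its version is $\Pi_y$.

Consider the descendants of $x$ and all their ancestors. None is defective, so all their live ports are wired, and in particular $y$ exists. Assign to each of their ports a set of source letters. A source outputs its own singleton, wires and copy gates preserve sets, and product gates take symmetric differences. For a port with sign $o$, let $o^*$ be the product of $X_{i,3}$ over the letters $i$ in its set.

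The signs at the two ends of a wire have a product of norm at most $\delta$. At a typed gate, the product of an output with the gate's inputs has norm at most $4\delta$. Induction on depth gives
$$\|oo^*\|\le2^{N+3}\delta.\tag{18}$$

We next show, again by induction on depth, that the size $k'$ of each set equals the weight $k$ of its port. Input sets have size at most two by the induction hypothesis, so $k'\le4$.

For each source $i$ in the set, the event that $X_{i,3}$ takes its less likely value has probability within $2\delta$ of $p$. Two such events intersect with probability at most $(p+2\delta)^2+p^2\le3p^2$, because the sources are not defective. The Bonferroni inequalities give
$$\big|\|o^*\|-k'p\big|\le8\delta+36p^2.$$
The type of the letter gives $\big|\|o\|-kp\big|\le2\delta+2p^2$. With (18) and (11),
$$|k-k'|\,p\le38p^2+(2^{N+3}+10)\delta<p,$$
so $k=k'$.

Now follow the chain for $w$ from the set $\{x,y\}$. At step $k$ its set is combined with a pair from $\mathcal M_{s_k}$, and the result has size two. That pair does not contain $x$, so it contains the other current element and replaces it by its partner. The chain therefore ends with $\{x,yw\}$.

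At $\mathsf T_w$ this set is combined with a pair from $\mathcal M_0$. If the version of $x$ contains $w$, the result is empty, and so $yw=y$. Otherwise the two pairs share exactly one element. Then $\{x,yw\}\notin\mathcal M_0$, and so $yw\ne y$. This proves the claim.

Each letter has at most three wires, so at most $\Lambda^2$ letters lie within distance $2N$ of a given defective letter. Since $0\le a\le1$ and $x\mapsto y$ is injective,
$$\text{total reward}\le\Lambda^2\cdot\#\{\text{defective letters}\}+\sum_{y\in\Omega}\big(a(\Pi_y)-\vartheta\big).$$
If $\mathrm{val}\le\vartheta$, the last sum is nonpositive. Substitution into (17) proves (b). ∎
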